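\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{conj}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\title{Limiting excess search cost for move-forward rules\\
with random request probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $n$ files of a self-organizing list receive iid weights, with a positive
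continuous density on an interval and a finite $x\log x$ moment. For almost
every sequence of weights, we compare the stationary search cost with that of
the best fixed ordering, as $n$ tends to infinity. Under the move-ahead-$k$ rule
with $k=o(n)$, the expected excess is asymptotic to $(k+1)/4$, and the rescaled
excess converges to an explicit Gaussian mixture. We then show that every
memoryless rule which always moves the requested file forward, keeping the other
files in order, has expected excess at least $1/2-o(1)$. So, in this model and
within this class, transposition is optimal up to $o(1)$, which is an asymptotic
form of Rivest's conjecture. Moreover, for each fixed $k$, move-ahead-$k$
eventually beats all the move-ahead rules with a longer jump.
\end{abstract}

\section{Introduction and model}\label{sec:intro}

A list holds $n$ files in positions $1,\dots,n$. Requests are independent, and
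each of them is followed by an update. In a \emph{move-forward rule}, a file
requested at position $l\ge2$ is reinserted at a position $j<l$ with a prescribed
probability $K(l,j)$, where $\sum_{j<l}K(l,j)=1$. The other files keep their
relative order, and a request at position $1$ changes nothing. The choice
$j=\max(l-k,1)$ is the \emph{move-ahead-$k$} rule. Its extreme cases,
transposition ($k=1$) and move-to-front ($k=n-1$), were studied in
\cite{mccabe}. Repeated requests bring any file to the front, so every
move-forward rule defines an irreducible Markov chain on permutations.

We use the random request probabilities of Barrera, Huillet and Paroissin
\cite{bhp}. Let $(\omega_i)_{i\ge1}$ be iid positive weights with mean $\mu$.
Throughout, we assume:
\begin{quote}
(H) The weights have a density $f$ which is positive and continuous on an open
interval, possibly unbounded, and zero elsewhere. The variable
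$\omega_1\log\omega_1$ is integrable.
\end{quote}
For a given $n$, label the files so that the first $n$ weights read
$w_1>\dots>w_n$. File $i$ is requested with probability
\[
p_i=\frac{w_i}{W}\,,\qquad W=w_1+\dots+w_n\,.
\]
The symbols $\PP$ and $\EE$ refer to the list in steady state, \emph{given the
weights}. Let $R_n$ be the label of the requested file and $S_n$ its position.
Thus $S_n$ is the search cost, and $R_n$ is the search cost in the best fixed
ordering. The quality of a rule is measured by its \emph{excess}
\[
X_n=\EE[S_n]-\EE[R_n]\ge0\,.
\]

For move-to-front, the limiting law of $S_n/n$ was found in \cite{bhp}, and its
transient version in \cite{bf}. These results rest on an explicit description of
the list, which is not available for most rules. Two old questions about such
rules motivate the present work. First, Rivest \cite{rivest} conjectured that
transposition is the best memoryless rule. When arbitrary rearrangements are
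allowed, there is a counterexample with six files \cite{anw}. Optimality in wide
classes of rules is known when all request probabilities but one are equal
\cite{kanross,pt}. Second, the cost of move-ahead-$k$ is expected to increase
with $k$ (see \cite{gms} and the survey \cite{hh}). With random weights, we give
an asymptotic answer to the second question, and to the first one within the
class of move-forward rules.

In section \ref{sec:limit} we prove that $X_n\sim(k+1)/4$ for move-ahead-$k$ with
$k=o(n)$, and we find the limiting distribution of $S_n-R_n$. In section
\ref{sec:opt} we prove that $X_n\ge1/2-o(1)$ for all move-forward rules, and we
deduce the comparison results. Section \ref{sec:ex} contains examples.

\section{Limiting search cost distribution}\label{sec:limit}

Most of the work on near-optimal rules concerns transposition, whose stationary
law has a product form. Tail estimates were obtained in \cite{gm}, and
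first-order optimality under Zipf laws in \cite{iqrs}. For geometric weights the
stationary law is the Mallows model with $L^2$ distance, whose concentration in
a band around the diagonal is used in \cite{zhong}. Recently, Coester
\cite{coester} proved the following bound. A finite-time version, with a larger
constant, is given in \cite{mizgerd}.

\begin{thm}[\cite{coester}]
For the transposition rule and any request probabilities, $X_n\le1$.
\end{thm}

We shall not use this theorem, but it shows which precision is needed:
$\EE[S_n]$ is of order $n$, whereas good rules differ by a bounded amount. For
$0<y<1$, define $q(y)$ and $v(y)$ by
\[
\int_{q(y)}^\infty f(u)\,du=y\,,\qquad v(y)=q(y)f(q(y))\,.
\]

\begin{thm}\label{thm:limit}
Assume {\rm(H)}. For almost every sequence of weights, and every sequence
$k=k_n\ge1$ with $k=o(n)$, the move-ahead-$k$ rule satisfies
\[
\frac{X_n}{k+1}\longrightarrow\frac14
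\qquad\mbox{and}\qquad
\left(\frac{R_n}{n},\ \frac{S_n-R_n}{\sqrt{n(k+1)/2}}\right)
\xrightarrow{\ d\ }\left(Y,\ \sqrt{v(Y)}\,\mathcal N\right),
\]
where $Y$ has density $q/\mu$ on $(0,1)$ and $\mathcal N$ is an independent
standard normal variable.
\end{thm}

\begin{rem}
The factor $k+1$ has a simple origin. A file makes forward jumps of length $k$,
and it is pushed back by unit steps about $k$ times as often. Its diffusion
coefficient is therefore proportional to $k^2+k$, while the drift towards its
proper place is proportional to $k$.
\end{rem}

The proof has four parts: some facts valid for every rule, a tail estimate, a
local factorization property, and the identification of the local limit.

\subsection{Facts valid for every rule}

A \emph{zone} is a set of integers of the form $[\eps n,(1-\eps)n]$, with $\eps>0$
fixed. The positive constants $C$ and $c$ may depend on the zone and on $f$, and
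$n$ is always large. Integer parts are omitted when they play no role. Almost
surely:
\begin{itemize}
\item[(W1)] $W/n\to\mu$ and $n^{-1}\sum w_i\log w_i\to\int_0^1q\log q$. Any $o(n)$
of the weights have sum $o(n)$.
\item[(W2)] Uniformly for $i,j$ in a zone, $w_i=q(i/n)+o(1)$ and
\[
w_i-w_j=(1+o(1))\,\bigl(q(i/n)-q(j/n)\bigr)+O(n^{-3/4})\,.
\]
\end{itemize}
Property (W1) follows from the law of large numbers. For (W2), write
$w_i=q(U_{(i)})$ with uniform order statistics. By Chernoff's bound and the
Borel--Cantelli lemma, $U_{(j)}-U_{(i)}\sim(j-i)/n$ uniformly over
$j-i\ge n^{1/4}$. It remains to note that $q'=-1/f(q)$ is continuous and
negative. From now on we fix weights satisfying (W1) and (W2).

We run the chain in continuous time, file $i$ being requested at rate $w_i$. Its
generator is $\cL$, so that $\EE[\cL G]=0$ for every function $G$. Let $\sigma(x)$
be the file at position $x$. For $x<l$, let $a_{xl}=\sum_{j\le x}K(l,j)$. This
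quantity is nondecreasing in $x$, and $a_{x,x+1}=1$. When $\sigma(l)$ enters the
first $x$ positions, the file which leaves them is $\sigma(x)$. Taking
$G=\sum_{y\le x}h(\sigma(y))$, we get, for any function $h$,
\begin{equation}\label{eq:cut}
\sum_{l>x}a_{xl}\,\EE\bigl[w_{\sigma(l)}\bigl(h(\sigma(l))-h(\sigma(x))\bigr)\bigr]=0\,.
\end{equation}

Let $H(x,m)=\min(x,m)-\#\{y\le x:\sigma(y)\le m\}$, with $H(x,m)=0$ for
$x\notin[1,n]$. If $m\le x$, it counts the files $i\le m$ behind position $x$. If
$m\ge x$, it counts the files $j>m$ in the first $x$ positions. It is
$1$-Lipschitz in each variable. With $m(\lambda)=\#\{i:w_i>\lambda\}$, summation
by parts gives
\begin{equation}\label{eq:T}
WX_n=\sum_x\EE[T_x]\,,\qquad
T_x=\sum_{y\le x}(w_y-w_{\sigma(y)})=\int_0^\infty H(x,m(\lambda))\,d\lambda\,.
\end{equation}
We also have
$T_x=\sum_{y\le x}(w_x-w_{\sigma(y)})^++\sum_{y>x}(w_{\sigma(y)}-w_x)^+$. Grouping
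the terms according to $y$ yields
\begin{equation}\label{eq:tau}
WX_n=\sum_y\tau_y\,,\qquad
\tau_y=\EE\sum_{\min(y,\sigma(y))\le x<\max(y,\sigma(y))}|w_x-w_{\sigma(y)}|\,.
\end{equation}

\begin{lem}\label{lem:e}
Let $e_y=1+\EE\bigl[|w_{\sigma(y)}-w_y|\,|\sigma(y)-y|\bigr]$. For $y$ in a zone,
\[
e_y\le C(1+\tau_y)\,,\qquad \EE(\sigma(y)-y)^2\le Cne_y\,,\qquad
\EE|w_{\sigma(y)}-w_y|\le C\bigl(\sqrt{e_y/n}+e_y/n\bigr)\,.
\]
\end{lem}

\begin{proof}
Put $r=\sigma(y)$. If $|r-y|<4\sqrt n$, then $|w_r-w_y||r-y|\le C$. Otherwise let
$d=\min(|r-y|/2,\eps n/4)$. For $x$ between $y$ and $r$ with $|x-y|\le d$, (W2)
gives $|w_x-w_r|\ge cd/n$ and $|w_x-w_y|\le Cd/n$. Hence
$|w_x-w_r|\ge c|w_y-w_r|$. Since $d\ge c|r-y|$, the first two bounds follow. For
the last one, use $|w_r-w_y|\le C(|r-y|+\sqrt n)/n$ when $|r-y|\le\eps n/2$, and
the definition of $e_y$ otherwise.
\end{proof}

Let $\sigma^{lj}$ be the list obtained from $\sigma$ by moving the file at position
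$l$ to position $j$. Let $d_l$ be the minimum over $j<l$ of the total variation
distance between the laws of $\sigma$ and $\sigma^{lj}$, and let $\mathsf M_l$ be a
move achieving it.

\begin{lem}\label{lem:exch}
If $X_n=o(n)$, then $\sum_ld_l=o(n)$. Moreover, given
$x\le x_1<\dots<x_r\le x+B$, some sequence of at most $rB$ moves taken among
$\mathsf M_{x+1},\dots,\mathsf M_{x+B}$ sends the files at $x_1,\dots,x_r$ to the
positions $x+B-r+1,\dots,x+B$, in this order.
\end{lem}

\begin{proof}
Let $\pi$ be the stationary law and $\bar w_l=\EE[w_{\sigma(l)}]$. Define the
probability measures $\pi_l(\sigma)=w_{\sigma(l)}\pi(\sigma)/\bar w_l$ and
$\pi^{lj}(\sigma)=\pi(\sigma^{lj})$. In terms of relative entropy, the identity
$\EE[\cL\log\pi]=0$ gives
\[
\sum_{j<l}K(l,j)\,\bar w_l\,\mathrm{KL}(\pi_l\|\pi^{lj})
=\sum_{l\ge2}\bar w_l\,\mathrm{KL}(\pi_l\|\pi)
\le\sum_lw_l\log w_l-\sum_l\bar w_l\log\bar w_l\,.
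\]
By \eqref{eq:tau} and lemma \ref{lem:e}, $\bar w_{\lceil yn\rceil}\to q(y)$ in
measure on $(0,1)$. Fatou's lemma and (W1) show that the right side is $o(n)$. In
a zone, $\bar w_l\ge c$ for all but $o(n)$ positions. Pinsker's inequality,
applied to both relative entropies, proves the first claim.

The move $\mathsf M_l$ sends the file at $l-1$ to $l$, fixes the positions behind
$l$, and preserves the order of the files in front of $l$. So we can push the
last of the $r$ files to its target step by step, then the preceding one, and so
on.
\end{proof}

\subsection{A tail estimate}

In the rest of section \ref{sec:limit} the rule is move-ahead-$k$, with $k=o(n)$.
Put
\[
\kappa=k(k+1)/2\,,\qquad \ell=\sqrt{n(k+1)/2}\,,
\]
so that $k\ell^2=\kappa n$ and $k\ll\ell\ll n$. It is convenient to append files
$n+1,n+2,\dots$ of weight zero, which never move. A \emph{pair} is a couple of
positions $(x,l)$ with $1\le x<l\le x+k$. Let $\psi(i,j)$ be the probability that
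$(\sigma(x),\sigma(l))=(i,j)$ for some pair. Two files overtake each other equally
often, so $w_j\psi(i,j)=w_i\psi(j,i)$. Hence, for $i\le n$,
\[
D(i,j):=|\psi(i,j)-\psi(j,i)|=\psi(i,j)\,|1-w_j/w_i|\,.
\]
The sum over all pairs of $\II_{\sigma(x)\le m}-\II_{\sigma(l)\le m}$ equals
$\sum_{x\le k}(k+1-x)\II_{\sigma(x)\le m}$. Taking expectations,
\begin{equation}\label{eq:D}
\sum_{i\le m<j}D(i,j)\le\kappa\qquad(1\le m\le n)\,.
\end{equation}

The next lemma turns this local bound into a global one. A separation of heavy
and light files by a buffer is used for transposition in \cite{mizgerd}. Since
our chain is in general not reversible, we work with exponentials of height
functions, in the spirit of \cite{gartner}.

\begin{lem}\label{lem:conf}
Let $1\le m\le m'<n$, $\delta=1-w_{m'+1}/w_m$ and
$\Gamma=\Gamma(m,m')=\sum_{i\le m,\,j>m'}\psi(i,j)$. Then
$\Gamma\le\min(\kappa/\delta,km)$ and, for every integer $h\ge0$,
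\[
\EE H(m'+k+h,m)+\EE H(m-k-h,m')\le\frac{48\,\Gamma}{k}
\Bigl(1+\frac{\delta}{12k}\Bigr)^{-h}.
\]
\end{lem}

\begin{proof}
The bound on $\Gamma$ follows from \eqref{eq:D} and $\sum_j\psi(i,j)=k$. Call the
files $i\le m$ heavy and the files $j>m'$ light. Put $a=w_m$, $b=w_{m'+1}$,
$\theta=\delta/(12k)$, $z=1+\theta$ and $\Phi(r)=(z^r-1)/\theta$. Let $N_x$ be the
number of heavy files behind $x$, and $L_x$ the number of light files in the first
$x$ positions. Define
\begin{align*}
\alpha_x&=\Phi(N_{x-1})-\Phi(N_x)=z^{N_x}\II_{\sigma(x)\le m}\,,&
U_x&=\textstyle\sum_{j=0}^{k-1}(k-j)\alpha_{x+j}\,,\\
\beta_x&=\Phi(L_x)-\Phi(L_{x-1})=z^{L_x-1}\II_{\sigma(x)>m'}\,,&
U'_x&=\textstyle\sum_{j=0}^{k-1}(k-j)\beta_{x+j}\,.
\end{align*}
We write $\sum_{HL}$ for a sum over the pairs $(x,l)$ with $\sigma(x)$ heavy and
$\sigma(l)$ light, and $\sum_{LH}$ for the opposite case. For every function $G$,
\begin{equation}\label{eq:bal}
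\EE\sum_{LH}w_{\sigma(l)}G(N_x,L_x)=\EE\sum_{HL}w_{\sigma(l)}G(N_x+1,L_x+1)\,.
\end{equation}
Indeed, sum $G(r,r')$ over all $(r,r')$ such that the $r$-th heavy file from the
back is behind the $r'$-th light file from the front. Viewing a move as a sequence
of adjacent swaps, one sees that \eqref{eq:bal} expresses the stationarity of
this sum.

Now set
\[
P_x=a(U_x-U_{x+1})-\cL\Phi(N_x)\,,\qquad P'_x=b(U'_{x+1}-U'_x)-\cL\Phi(L_x)\,.
\]
We have $U_x-U_{x+1}=\sum_l(\alpha_x-\alpha_l)$, where $x<l\le x+k$, and
$\alpha_l\le z^{N_x-1}$. So the pair $(x,l)$ contributes to $P_x$ the amount
$(a-w_{\sigma(l)})z^{N_x}$ if only $\sigma(x)$ is heavy, and at least
$(w_{\sigma(l)}-a)z^{N_x-1}$ if only $\sigma(l)$ is heavy. Similarly, it
contributes to $P'_x$ at least $(b-w_{\sigma(l)})z^{L_x}$ if only $\sigma(l)$ is
light, and $(w_{\sigma(l)}-b)z^{L_x-1}$ if only $\sigma(x)$ is light. In these
cases, as in the remaining ones, the contributions are nonnegative.

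Apply stationarity to $\sum_{x\ge1}\Phi(N_x)\Phi(L_x)$ and sum by parts. This gives
\begin{align*}
\Xi&:=\EE\Bigl[\sum_x\Phi(L_x)P_x+\sum_x\Phi(N_x)P'_x+b\,\Phi(m)U'_1\Bigr]\\
&=\EE\Bigl[a\sum_x\beta_xU_x+b\sum_x\alpha_xU'_x
+\sum_{HL}w_{\sigma(l)}z^{N_x+L_x}+\sum_{LH}w_{\sigma(l)}z^{N_x+L_x-2}\Bigr].
\end{align*}
Let $\Gamma'=\EE\sum_{HL}z^{N_x+L_x}$. By \eqref{eq:bal}, each of the last two sums
has mean at most $b\Gamma'$. The first term is at most $k$ times the last one, and
the second has mean at most $kz^kb\Gamma'$. Therefore $\Xi\le6kb\Gamma'$.

For a lower bound on $\Xi$, keep only the $HL$ and $LH$ pairs in its definition. In
an $LH$ pair, $w_{\sigma(l)}-b\ge\delta w_{\sigma(l)}$. Using \eqref{eq:bal} again,
\begin{align*}
\Xi&\ge\EE\sum_{HL}\Bigl[(a-b)z^{N_x}\Phi(L_x)
+(b-w_{\sigma(l)}+\delta w_{\sigma(l)})z^{L_x}\Phi(N_x)\Bigr]\\
&\ge\delta b\,\EE\sum_{HL}\Phi(N_x+L_x)=12kb\,(\Gamma'-\Gamma)\,.
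\end{align*}
The two bounds imply $\Xi\le12kb\Gamma$.

Finally, $L_x\ge(x-m')^+$ and $\EE P_x=a\EE(U_x-U_{x+1})$. Summing by parts,
\[
\Xi\ge a\sum_{x>m'}z^{x-m'-1}\EE U_x\ge a\kappa z^h\,\EE H(m'+k+h,m)\,.
\]
If $m-k-h\ge1$, the inequality $N_x\ge(m-k-x)^+$ gives in the same way
\[
\Xi\ge b\sum_{x=1}^{m-k}z^{m-k-x}\EE U'_x+b\bigl(\Phi(m)-\Phi(m-k)\bigr)\EE U'_1
\ge b\kappa z^h\,\EE H(m-k-h,m')\,.
\]
Here the bound $\Phi(m)-\Phi(m-k)\ge kz^h$ compensates for the missing terms
$x\le0$. The lemma follows, since $k/\kappa\le2/k$.
\end{proof}

Split the integral in \eqref{eq:T} as $T_x=T'_x+T''_x$, where $T'_x$ is the part
over $\lambda\le2w_x$.

\begin{lem}\label{lem:tail}
For every $x$, $\EE T'_x\le Ckw_x$. Moreover $\sum_x\EE T''_x=o(kn)$, so that
$X_n=O(k)$. For $x$ in a zone and every $m$,
\begin{equation}\label{eq:tail}
\EE H(x,m)\le C\ell\,e^{-c|x-m|/\ell}\,.
\end{equation}
\end{lem}

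\begin{proof}
Since $T_n=0$, let $x<n$. Lemma \ref{lem:conf} with $h=0$ gives
$\EE H(x,m)\le k+48\,\Gamma(\min(x,m),\max(x,m))/k$ for $1\le m<n$. By
\eqref{eq:D}, integration over $\lambda\le2w_x$ yields
\[
\EE T'_x\le2kw_x+\frac{48}k\sum_{i\le x<j}\psi(i,j)\bigl(\min(w_i,2w_x)-w_j\bigr)
\le2kw_x+\frac{96\,w_x}{k}\sum_{i\le x<j}D(i,j)\le Ckw_x\,.
\]
Next, fix $\lambda$ and let $m=m(\lambda)$ and $m'=\#\{i:w_i\ge\lambda/2\}$. Only
the case $1\le m\le m'<n$ contributes to $\sum_xT''_x$. Then $\delta\ge1/2$, and
lemma \ref{lem:conf} gives $\sum_{x>m'}\EE H(x,m)\le Ck\min(k,m)$. Integrating over
$\lambda$, we get $\sum_x\EE T''_x\le Ck(w_1+\dots+w_k)=o(kn)$.

The function $H(x,\cdot)$ is Lipschitz and does not increase away from $x$. So it
suffices to prove \eqref{eq:tail} for $8\ell\le|x-m|\le\eps n/2$. Apply lemma
\ref{lem:conf} with the two thresholds $m$ and $(x+m)/2$. We have
$h\ge|x-m|/4$ and, by (W2), $\delta\ge c\ell/n\ge ck/\ell$. This gives
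\eqref{eq:tail}.
\end{proof}

\subsection{Local factorization}

By lemmas \ref{lem:exch} and \ref{lem:tail}, we can choose $\Lambda=o(n)$ with
$\ell+\sum_ld_l=o(\Lambda)$. Fix $y\in(0,1)$ and write $v=v(y)$. Let $\xi$ be
independent of $\sigma$ and uniform on the $\Lambda$ integers following $yn$;
expectations now include $\xi$. Put
\[
s_x=\frac{x-\xi}{\ell}\,,\qquad t_x=\frac{\sigma(x)-\xi}{\ell}\,,\qquad
\rho_n=\frac1\ell\sum_{x\le n}\delta_{(s_x,t_x)}\,.
\]
These random measures are uniformly bounded on compact sets. Take any subsequence
along which $\rho_n$ converges in law, for the vague topology, to some $\rho$, and
along which $k$ is constant or tends to infinity. Since $\ell=o(\Lambda)$, the law
of $\rho$ is invariant under the diagonal shifts $(s,t)\mapsto(s+r,t+r)$. By
\eqref{eq:tail}, both marginals of $\rho$ are the Lebesgue measure,
$\EE\int_{0\le s\le1}(t-s)^2d\rho<\infty$, and
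\begin{equation}\label{eq:zero}
\rho(s\le0<t)=\rho(t\le0<s)\,,
\end{equation}
this equality being exact for $\rho_n$. We write $\rho=ds\,\rho_s(dt)$. The
following lemma plays the part of the one-block and two-block estimates of
\cite{gpv}.

\begin{lem}\label{lem:fact}
Let $G$ be smooth, $\varphi\in C_c^\infty(\RR^2)$ and $F\in C_c(\RR^3)$. Then
\[
\EE\Bigl[G(\rho_n(\varphi))\,\frac1{k\ell}\sum_{\rm pairs}F(s_x,t_x,t_l)\Bigr]
\longrightarrow
\EE\Bigl[G(\rho(\varphi))\iiint F(s,t,t')\,\rho_s(dt)\rho_s(dt')\,ds\Bigr].
\]
\end{lem}

\begin{proof}
By uniform approximation, it suffices to treat $F=F_0(s,t)\II_I(t')$, with
$F_0\in C_c(\RR^2)$ and $I$ a bounded interval. Call a file \emph{marked} if its
label is in $\xi+\ell I$. Let $\eta_x=\II_I(t_x)$, extended by $0$ to $\ZZ$, and
$\eta^B_x=B^{-1}\sum_{j=1}^B\eta_{x+j}$. The sum under study is
$\ell^{-1}\sum_xF_0(s_x,t_x)\eta^k_x$. If $\eta^k$ is replaced by
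$\eta^{\eps\ell}$, the result follows on letting $n\to\infty$ and then $\eps\to0$,
by Lebesgue's differentiation theorem. We must justify this replacement.

Let $\chi(r)=\EE\sum_x\eta_x\eta_{x+r}$, an even function bounded by $C\ell$. Let
$\nu(j)=(k\II_{j=0}+(k-|j|)^+)/(2\kappa)$, which is a probability on $\ZZ$. We
claim that
\begin{equation}\label{eq:two}
\Bigl|(\nu*\chi)(L)-\frac1\kappa\sum_{r=1}^k(k+1-r)\chi(r)\Bigr|\le CL
\qquad(L\ge2k)\,.
\end{equation}
Consider $Q=\sum_{x<x'}\eta_x\eta_{x'}(L-x'+x)^+$, and let $\cL_0$ be the generator
in which the $n$ files all have weight $1$. An adjacent swap changes $Q$ by at most
$L$, and only if exactly one of the two files is marked. Marked files have weight
$w_\xi+O(\ell/n)$, and they belong to at most $Ck\ell$ pairs. Hence, given $\xi$,
\[
\EE|\cL Q-w_\xi\cL_0Q|\le CL\Bigl(\frac{k\ell^2}n
+\sum_{i\ \rm marked}\ \sum_{j\ \rm unmarked}D(i,j)\Bigr)\le C\kappa L\,,
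\]
by \eqref{eq:D} at the two ends of the marked interval. Thus
$|\EE\cL_0Q|\le C\kappa L$.

Under $\cL_0$, consider two files with positions in $(k,n-k]$. Their distance $r$
becomes $r+1$ at rate $\min(r,k)$, $r-1$ at rate $\min(r-1,k)$, and $r+k$ at rate
$1$. At rate $1$ it also becomes $r-k$ if $r>k$, or $k+1-r$ if $r\le k$. The drift
of $(L-r)^+$ is therefore
\[
2\kappa\,\nu(r-L)-2(k+1-r)^+\,.
\]
At most $2k$ files lie outside $(k,n-k]$. Each has $O(L)$ partners within distance
$L+k$, and each such couple has drift $O(k)$. The ends of the list thus cause an
error $O(\kappa L)$, and \eqref{eq:two} follows.

Now observe that
\begin{equation}\label{eq:sq}
\EE\sum_{x\in\ZZ}(\eta^B_x-\eta^B_{x+L})^2
=2\sum_r\frac{(B-|r|)^+}{B^2}\bigl(\chi(r)-\chi(r+L)\bigr)\,.
\end{equation}
If $k\to\infty$, take $B=k$. The kernel in \eqref{eq:sq} is within $O(1/k)$, in
total variation, of $\nu$ and of the symmetrized kernel of the sum in
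\eqref{eq:two}. So \eqref{eq:sq} is at most $C(L+\ell/k)$ for $L\ge2k$. If $k$ is
constant, take $B\ge k$ fixed. Replacing $\chi$ by $\nu*\chi$ in \eqref{eq:sq} and
dropping the terms $|r|<2k$ costs $O(k\ell/B)$. So \eqref{eq:sq} is at most
$C(L+k\ell/B)$ for $L\ge B+2k$. The average of $\eta^B_{x+L}$ over
$0\le L<\eps\ell$ is $\eta^{\eps\ell}_x+o(1)$, uniformly. By the Cauchy--Schwarz
inequality, replacing $\eta^B$ by $\eta^{\eps\ell}$ causes a limiting error
$O(\sqrt\eps)$ in the first case, and $O(\sqrt{\eps+k/B})$ in the second.

It remains, for constant $k$, to replace $\eta^k$ by $\eta^B$. Any move
$\mathsf M_l$ changes $\rho_n(\varphi)$ by $O(1/\ell)$. By lemma \ref{lem:exch} with
$r=2$, given $\xi$, the numbers
$\EE[G(\rho_n(\varphi))F_0(s_x,t_x)\eta_{x+j}]$, $1\le j\le B$, differ by at most
$C_B(1/\ell+d_{x+1}+\dots+d_{x+B})$. Sum over $|x-\xi|\le C\ell$, divide by $\ell$
and average over $\xi$. The error is at most $C_B(1/\ell+\sum_ld_l/\Lambda)$, which
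tends to $0$. Letting $B\to\infty$ ends the proof.
\end{proof}

\subsection{Identification of the limit}

\begin{lem}\label{lem:gauss}
Almost surely, for almost every $s$, $\rho_s$ is the normal law with mean $s$ and
variance $v$.
\end{lem}

\begin{proof}
Let $\bar t(s)$ be the mean of $\rho_s$ and $b(s,t)=(t-\bar t(s))/v$.

\smallskip\noindent\emph{Step 1: a variance bound.}
Let $\mathcal W$ be the set of integers within a fixed multiple of $\ell$ from the
range of $\xi$, so that $|\mathcal W|\sim\Lambda$. Summing \eqref{eq:D} over
$m\in\mathcal W$ gives
\[
\sum_{i,j\in\mathcal W}\psi(i,j)\,|1-w_j/w_i|\,|i-j|\le2\kappa|\mathcal W|\,.
\]
For $|i-j|=O(\ell)$, (W2) gives $|1-w_j/w_i|=(|i-j|+o(\ell))/(nv)$. Multiply by
$nv/(k\ell^2\Lambda)$, and apply lemma \ref{lem:fact} to nonnegative functions
increasing to $\II_{(0,1)}(s)(t-t')^2$. We obtain
\begin{equation}\label{eq:var}
\EE\int_0^1\mathrm{Var}(\rho_s)\,ds\le v\,.
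\end{equation}
Summing \eqref{eq:D} over the $m$ within $A\ell$ of $\mathcal W$, we also get, for
fixed $A\ge1$,
\begin{equation}\label{eq:far}
\sum_{i\in\mathcal W}\ \sum_{|j-i|>A\ell}D(i,j)\le\frac{C\kappa\Lambda}{A\ell}\,.
\end{equation}

\smallskip\noindent\emph{Step 2: a stationarity equation.}
Let $\varphi\in C^\infty_c(\RR^2)$. The file at $x$ advances by $k$ at rate
$w_{\sigma(x)}$, and it recedes by one at rate $\sum_{x<l\le x+k}w_{\sigma(l)}$. By
Taylor's formula,
\[
\frac{n}{kq(y)}\,\cL\rho_n(\varphi)=\rho_n(\partial_s^2\varphi)+o(1)
+\frac1{k\ell}\sum\bigl(\partial_s\varphi(s_x,t_x)+o(1)\bigr)\,
\frac{n(w_{\sigma(l)}-w_{\sigma(x)})}{q(y)\,\ell}\,,
\]
where the sum is over the pairs with $(s_x,t_x)$ in a fixed compact set. The last
fraction is $(t_x-t_l)/v+o(1)$ when $|t_x-t_l|\le A$. By \eqref{eq:far}, the other
pairs contribute at most $C/A$ in mean absolute value.

A request changes $\rho_n(\varphi)$ by $O(k/\ell^2)=O(1/n)$, and only if it occurs
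within $C\ell$ of $\xi$. The mean rate of such requests is at most
$C\ell W/\Lambda=o(n)$. For smooth $G$, the second-order term in
$\EE[\cL G(\rho_n(\varphi))]=0$ is therefore $o(1/n)$. Lemma \ref{lem:fact} now
yields
\begin{equation}\label{eq:stat}
\EE\bigl[G'(\rho(\varphi))\,\rho(\partial_s^2\varphi+b\,\partial_s\varphi)\bigr]=0\,.
\end{equation}

\smallskip\noindent\emph{Step 3: the current vanishes.}
We bound a Fisher information from above, as in \cite{br}, and then from below by
the Cram\'er--Rao argument. For a random field $h$ which is stationary under
diagonal shifts, write
\[
\av h=\EE\int_0^1\!\!\int_\RR h(s,t)\,dt\,ds=\EE\int_0^1\!\!\int_\RR h(s,t)\,ds\,dt\,.
\]
Let $\varphi_\eps$ be a smooth probability density supported in $[-\eps,\eps]^2$.
Put $u=\rho*\varphi_\eps$, $g=(b\rho)*\varphi_\eps$ and $u'=\partial_su$. The
functions $u$ and $u'$ are bounded, both marginals of $u$ equal $1$, and $u'=g=0$
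where $u=0$. The derivatives of $u$ and $g$ are integrable for $\av\cdot$. Since
$g^2/u\le(b^2\rho)*\varphi_\eps$, \eqref{eq:var} gives $\av{g^2/u}\le1/v$.

By \eqref{eq:stat}, $\av{\log(1+u/\delta)\,\partial_s(u'-g)}=0$ for every
$\delta>0$. Integrating by parts, $\av{u'(u'-g)/(u+\delta)}=0$. Expand
$g^2=(u'-(u'-g))^2$ and let $\delta\to0$ to get
\begin{equation}\label{eq:fisher}
\av{u'^2/u}+\av{(u'-g)^2/u}=\av{g^2/u}\le1/v\,.
\end{equation}
On the other hand, $\av{(t-s)u'}=\av u=1$ and $\int u'\,dt=0$. Hence
\[
1=\av{(t-\bar t(s))u'}^2\le\av{u'^2/u}\,\av{(t-\bar t(s))^2u}\,.
\]
As $\eps\to0$, the last factor tends to the left side of \eqref{eq:var}, by
continuity of translations in $L^2$. So $\liminf\av{u'^2/u}\ge1/v$, and
\eqref{eq:fisher} forces $\av{|u'-g|}\to0$. Thus, almost surely,
$\partial_s\rho=b\rho$ in the sense of distributions.

\smallskip\noindent\emph{Step 4: solving the equation.}
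Let $\Psi$ be a primitive of $\bar t$. Then $e^{(\Psi(s)-st)/v}\rho$ has zero
derivative in $s$. (The product rule applies because the $s$-marginal of $\rho$ is
the Lebesgue measure.) So $\rho=e^{(st-\Psi(s))/v}\,ds\,\beta(dt)$ for some measure
$\beta$. Since the $t$-marginal is also the Lebesgue measure, $\rho$ has the
positive density
\[
p(s,t)=e^{(st-\Psi(s)-\widetilde\Psi(t))/v}\,,\qquad
e^{\widetilde\Psi(t)/v}=\int e^{(st-\Psi(s))/v}ds\,.
\]
Both $e^{\Psi/v}$ and $e^{\widetilde\Psi/v}$ are Laplace transforms which are
finite almost everywhere, so they are finite everywhere and smooth. Put
\[
M(s)=\Psi'(s)-s=\int(t-s)p\,dt\,,\qquad
\widetilde M(t)=\widetilde\Psi'(t)-t=\int(s-t)p\,ds\,.
\]
By Jensen's inequality, $\av{M^2p}$ and $\av{\widetilde M^2p}$ are finite. The
identities $\int\partial_sp\,ds=0$ and $\int\partial_tp\,dt=0$ read
\[
\widetilde M(t)=-\int M(s)p\,ds\,,\qquad M(s)=-\int\widetilde M(t)p\,dt\,.
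\]
Therefore $\av{M^2p}=\av{\widetilde M^2p}=-\av{M\widetilde Mp}$, which gives
$\av{(M+\widetilde M)^2p}=0$. As $p>0$, $M$ does not depend on $s$. Then $\Psi$ is
quadratic, and $\rho_s$ is normal with mean $s+M$ and variance $v$. Equation
\eqref{eq:zero} gives $M=0$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:limit}]
By lemma \ref{lem:gauss}, for every $y$, the whole sequence $\rho_n$ converges in
probability to a deterministic limit. So, for a file with label uniform among the
$\Lambda$ integers following $yn$, the displacement divided by $\ell$ is
asymptotically centered normal with variance $v(y)$. Integrating over $y$ against
$q(y)/\mu$ proves the convergence in distribution.

In the integral defining $T'_\xi$, put $\lambda=w_\xi-r\ell/(nf(q(y)))$. By (W2),
$m(\lambda)=\xi+r\ell+o(\ell)$ for fixed $r$. Hence
$\EE H(\xi,m(\lambda))/\ell$ tends to $\EE(\sqrt v\,\mathcal N-|r|)^+$, whose
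integral over $r\in\RR$ is $v/2$. By \eqref{eq:tail} and (W2), the convergence is
dominated by $Ce^{-c|r|}$ on the range $0\le\lambda\le2w_\xi$. Consequently
\[
\EE T'_\xi\sim\frac{\ell^2}{nf(q(y))}\cdot\frac{v(y)}2=\frac{k+1}4\,q(y)\,.
\]
The bound $\EE T'_x\le Ckw_x$ allows us to integrate over $y$ in a zone. With (W1),
it also controls the positions outside the zone. Since $\sum_x\EE T''_x=o(kn)$,
\eqref{eq:T} gives $WX_n\sim(k+1)n\mu/4$.
\end{proof}

The proof also says where the excess is paid. Suppose that the first $x$ positions
form a cache. Its fault probability exceeds the optimal one by $\EE T_x/W$. So,
for $0\le\alpha<\beta\le1$,
\[
\sum_{\alpha n<x\le\beta n}\bigl(\PP(S_n>x)-\PP(R_n>x)\bigr)
\sim\frac{k+1}{4\mu}\int_\alpha^\beta q(y)\,dy\,.
\]

\section{Optimality of the transposition rule}\label{sec:opt}

By theorem \ref{thm:limit}, the excess of transposition tends to $1/2$. We now
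show that no move-forward rule has a smaller limit.

\begin{thm}\label{thm:opt}
Assume {\rm(H)}. For almost every sequence of weights, and every sequence $(K_n)$
of move-forward rules,
\[
\liminf_{n\to\infty}X_n\ge\frac12\,.
\]
The inequality is strict if
$\displaystyle\liminf_{n\to\infty}\frac1n\sum_{l=2}^n\bigl(1-K_n(l,l-1)\bigr)>0$.
\end{thm}

\begin{rem}
The jumps may be random, arbitrarily long, and irregular as functions of the
position. The exceptional set of weights does not depend on the rules, so $K_n$
may even be designed with knowledge of $w_1,\dots,w_n$. The obstruction resembles
the one for learning with finite memory \cite{hc}. By \eqref{eq:cut}, the law of
$\sigma(x)$ can change along the list only through fluctuations of the weights
found at given positions, and these fluctuations are what the excess measures.
\end{rem}

\begin{lem}\label{lem:short}
If $X_n=o(n)$, then $\sum_{l>x}a_{xl}=o(n)$, uniformly for $x$ in a zone.
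\end{lem}

\begin{proof}
Fix a small $\eta>0$. By lemma \ref{lem:e}, the sum of $\EE|\sigma(l)-l|$ over any
zone is $o(n^2)$. So some $x'\in[x,x+\eta n]$ has
$\PP(\sigma(x')>x+2\eta n)=o(1)$. With $h(i)=\II_{i>x+2\eta n}$, equation
\eqref{eq:cut} at $x'$ gives $\sum_la_{x'l}\EE[w_{\sigma(l)}h(\sigma(l))]=o(n)$.
For all but $o(n)$ positions $l\in[x+3\eta n,(1-\eta)n]$, this expectation is at
least a positive constant depending on $\eta$. Since $a_{xl}\le a_{x'l}$, we get
$\sum_la_{xl}\le4\eta n+o(n)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:opt}]
We may work along a subsequence on which $X_n$ has a finite limit; constants may
depend on this limit. Fix a zone $J=[\eps_0n,(1-\eps_0)n]$ and a strictly larger
zone $J'$. By lemma \ref{lem:e},
\begin{equation}\label{eq:apriori}
\sum_{l\in J'}e_l\le Cn\,,\qquad
\EE|w_{\sigma(l)}-w_l|\le C\sqrt{e_l/n}\quad(l\in J')\,.
\end{equation}

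\smallskip\noindent\emph{Step 1: very long jumps.}
Let $V_x=\sum_la_{xl}w_{\sigma(l)}$. By lemma \ref{lem:short} and (W1), there is
$\delta_n\to0$ such that $V_x\le\delta_nn$ for all $x\in J'$ and all lists. Take
$\Delta=\lceil n\max(\delta_n^{1/4},n^{-1/10})\rceil$. For $i$ within $\Delta$ of
$J$, let
\[
\gamma_i=w_i\sum_{l>i+4\Delta}a_{i+2\Delta,l}\,\PP(\sigma(l)=i)\,.
\]
For $x\in[i+2\Delta,i+3\Delta]$, equation \eqref{eq:cut} with $h=\II_{\{i\}}$ gives
$\gamma_i\le\EE[V_x\II_{\sigma(x)=i}]$. Average over $x$ and sum over $i$:
\begin{equation}\label{eq:gamma}
\sum_i\gamma_i\le\frac{\delta_nn}{\Delta}\sum_{x\in J'}\PP(|\sigma(x)-x|\ge2\Delta)
\le\frac{C\delta_nn^3}{\Delta^3}\longrightarrow0\,.
\end{equation}

\smallskip\noindent\emph{Step 2: an auxiliary walk on positions.}
Fix $0<\eps\le1/4$ and $A>0$. For $\xi\in J$, put
\[
h_\xi(i)=\II_{|i-\xi|\le A\sqrt n}\,,\qquad F_\xi(x)=\EE h_\xi(\sigma(x))\,,\qquad
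\cS_\xi=\{x:F_\xi(x)\ge\eps\}\,.
\]
Both $\sum_xF_\xi(x)$ and $\sum_\xi F_\xi(x)$ are at most $3A\sqrt n$. So
$|\cS_\xi|\le3A\sqrt n/\eps$, and each position belongs to at most
$3A\sqrt n/\eps$ of these sets. Call $\xi$ \emph{good} if:
\begin{itemize}
\item[(a)] $F_\xi(\xi)\ge1-\eps$;
\item[(b)] $\cS_\xi$ does not meet $(\xi+\Delta,\xi+6\Delta]$;
\item[(c)] $\EE|w_{\sigma(l)}/w_l-1|\le\eps$ for $\xi\le l\le\xi+6\Delta$.
\end{itemize}
By lemma \ref{lem:e} and \eqref{eq:apriori}, (a) fails for at most
$Cn/(\eps A^2)$ values of $\xi$. A position $l$ violating (b) has
$\PP(|\sigma(l)-l|\ge\Delta/2)\ge\eps$. There are $O(n^2/\Delta^2)=O(n^{1/5})$ such
positions, and each affects $O(\sqrt n)$ values of $\xi$. A position violating (c)
has $e_l\ge c\eps^2n$. There are $O(1)$ such positions, and each affects
$O(\Delta)$ values of $\xi$. So (b) and (c) fail only $o(n)$ times.

Let $p(x,l)$ be the transition probability proportional to $a_{xl}w_l$ on
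$x<l\le x+5\Delta$, and let
\[
c_\xi(x,l)=\EE\Bigl[\Bigl(\frac{w_{\sigma(l)}}{w_l}-1\Bigr)
\bigl(h_\xi(\sigma(l))-h_\xi(\sigma(x))\bigr)\Bigr].
\]
Use \eqref{eq:cut} with $h=h_\xi$ and $\xi\le x\le\xi+\Delta$. The terms
$l>x+5\Delta$ have sum at most $\sum_ih_\xi(i)\gamma_i$. The normalizing constant of
$p(x,\cdot)$ is at least $w_{x+1}\ge c$. Hence
\begin{equation}\label{eq:step}
F_\xi(x)-\sum_lp(x,l)F_\xi(l)\le\sum_lp(x,l)c_\xi(x,l)+C\sum_ih_\xi(i)\gamma_i\,.
\end{equation}
For a good $\xi$, run the increasing walk with kernel $p$ from $\xi$ until it leaves
$\cS_\xi$. Let $g_\xi(x)$ be the probability that it visits $x$ before leaving. By
(b), these visits take place in $[\xi,\xi+\Delta]$. By (a), $F_\xi$ drops by at
least $1-2\eps$ along the walk. Multiply \eqref{eq:step} by $g_\xi(x)$ and sum over
$x$. By (c), the exit step contributes at most $\eps$ to the first sum on the right.
Finally multiply by $w_\xi$, sum over $\xi$ and use \eqref{eq:gamma}:
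\begin{equation}\label{eq:main}
(1-3\eps)\sum_{\xi\ \rm good}w_\xi\le
\sum_{\xi\ \rm good}w_\xi\sum_x\sum_{l\in\cS_\xi}g_\xi(x)p(x,l)c_\xi(x,l)+o(n)\,.
\end{equation}
Each walk reaches $l$ at most once. So the terms with a given $l$ have total
absolute value at most $C(A/\eps)\sqrt{e_l}$.

In particular, taking $\eps=1/4$, at most $CAn+o(n)$ positions of $J$ satisfy (a).
At the other positions, $|\sigma(\xi)-\xi|>A\sqrt n$ with probability at least
$1/4$. By (W2) we conclude that, for every fixed $A>0$,
\begin{equation}\label{eq:nondeg}
\#\{x\in J:\tau_x<cA^2\}\le CAn+o(n)\,.
\end{equation}

\smallskip\noindent\emph{Step 3: reduction to short steps.}
Return to general $\eps$, and fix large numbers $B$ and $L$. In \eqref{eq:main}, the
terms with $e_l>B$ contribute at most $CAn/(\eps\sqrt B)$. If $e_l\le B$ and
$l\in\cS_\xi$, Chebyshev's inequality gives $|l-\xi|\le B'\sqrt n$, where
$B'=A+C\sqrt{B/\eps}$. Within this range, a walk makes at most $B'\sqrt n/L$ steps
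longer than $L$. Such steps contribute at most $CnB'\sqrt B/L$ in total.

Call the step $(x,l)$ \emph{admissible} if $l\le x+L$ and $e_l\le B$. Let $\Pi(x)$
be the sum of the terms of \eqref{eq:main} coming from admissible steps out of $x$.
It involves only $\xi\in[x-B'\sqrt n,x]$, and $|\Pi(x)|\le CB'\sqrt B$.

\smallskip\noindent\emph{Step 4: the sharp constant.}
By lemma \ref{lem:exch}, if $M_n\to\infty$ slowly enough, all but $o(n)$ positions
$x\in J'$ satisfy $d_{x+1}+\dots+d_{x+M_n}\le1/M_n$. Put $\theta_x=1-p(x,x+1)$. We
claim that, uniformly over these positions,
\begin{equation}\label{eq:claim}
\Pi(x)+\Pi(x+1)\le2(2-\theta_x)\tau_x+o(1)\,.
\end{equation}
It suffices to check this along a subsequence of an arbitrary sequence $x=x_n$ of
such positions. We may assume that $x/n\to y$, and that the admissible steps out of
$x$ and $x+1$ have the same lengths for all $n$. If there are none, the left side
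is zero. Otherwise, $(\sigma(l)-x)/\sqrt n$ is bounded in $L^2$ for some
$l\in(x,x+L+1]$. By lemma \ref{lem:exch}, along a further subsequence,
\[
\bigl((\sigma(x+j)-x)/\sqrt n\bigr)_{j\ge0}\xrightarrow{\ d\ }(Z_j)_{j\ge0}\,,
\]
where $\EE Z_0^2<\infty$ and all subsequences of $(Z_j)$ have the same law. By
Ryll-Nardzewski's theorem \cite[Theorem 1.1]{kallenberg}, an infinite sequence with
this property is conditionally iid. In particular, $(Z_0,Z_1)$ is exchangeable and
$\EE[Z_0Z_1]\ge0$.

Write $f_y=f(q(y))$, $\xi=\lfloor x+s\sqrt n\rfloor$ and $h=\II_{[s-A,s+A]}$. Let
$(x',l)$ be an admissible step with $x'\in\{x,x+1\}$. The part of
$\sqrt n\,\EE|w_{\sigma(l)}-w_l|$ coming from $|\sigma(l)-l|>r\sqrt n$ is at most
$B/r$. So, by (W2), for all but countably many $s$, the bounded quantity
$\sqrt n\,w_\xi c_\xi(x',l)$ converges to
\[
-\frac1{f_y}\EE\bigl[Z_1(h(Z_1)-h(Z_0))\bigr]
=\frac1{2f_y}\EE\bigl[(Z_0-Z_1)(h(Z_1)-h(Z_0))\bigr]\le\Theta(s)\,,
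\]
where
\[
\Theta(s)=\frac1{2f_y}\EE\bigl[|Z_0-Z_1|\,;\ \min(Z_0,Z_1)\le s+A<\max(Z_0,Z_1)\bigr].
\]
Moreover,
\[
\int_\RR\Theta(s)\,ds=\frac{\EE(Z_0-Z_1)^2}{2f_y}\le\frac{\EE Z_0^2}{f_y}
\le2\liminf\tau_x\,,
\]
the last inequality being Fatou's lemma in \eqref{eq:tau}. Finally, a walk which
jumps over $x+1$ does not visit it. So $g_\xi(x+1)\le1-\theta_xg_\xi(x)$, and
therefore $g_\xi(x)+g_\xi(x+1)\le2-\theta_x$. Bounded convergence in $s$ now proves
\eqref{eq:claim}.

\smallskip\noindent\emph{Step 5: conclusion.}
On $J$ we have $\theta_x\ge a_{x,x+2}/3$. Summing \eqref{eq:claim} and using
\eqref{eq:tau},
\[
\sum_x\Pi(x)\le2WX_n-\frac13\sum_{x\in J}a_{x,x+2}\,\tau_x+o(n)\,.
\]
Insert this in \eqref{eq:main}. Let successively $n$, $L$, $B$ and $A$ tend to
infinity, and then $\eps$ and $\eps_0$ tend to $0$. For every fixed zone $J_0$, we
obtain
\[
2\mu\lim X_n\ge\mu+\limsup\frac1{3n}\sum_{x\in J_0}a_{x,x+2}\,\tau_x\,.
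\]
This proves the first statement. For the second, note that
$a_{x,x+2}=1-K_n(x+2,x+1)$. Under the stated hypothesis, these numbers have a sum of
order $n$ over some zone $J_0$. By \eqref{eq:nondeg} for $J_0$, with $A$ small, the
last term above is then positive.
\end{proof}

The two theorems together give the announced comparisons. Write $X_n^{(k)}$ for the
excess of move-ahead-$k$.

\begin{coro}\label{coro}
Assume {\rm(H)}. For almost every sequence of weights, the following hold.
\begin{itemize}
\item[\rm(i)] The expected search cost of transposition exceeds the infimum over
all move-forward rules by $o(1)$. Both are equal to $\sum_iip_i+1/2+o(1)$.
\item[\rm(ii)] For each fixed $k$ and all large $n$, $X_n^{(k)}<X_n^{(k')}$
simultaneously for all $k<k'\le n-1$. More generally, for $k=o(n)$ and fixed
$\eps>0$, this holds for all large $n$ and all $k'$ with
$(1+\eps)(k+1)\le k'+1\le n$.
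\end{itemize}
\end{coro}

\begin{proof}
For (i), apply theorem \ref{thm:opt} to a minimizing sequence of rules, and theorem
\ref{thm:limit} with $k=1$. If (ii) fails, then $X_n^{(k')}\le X_n^{(k)}=o(n)$ along
a subsequence, for some $k'=k'_n$ in the stated range. Lemma \ref{lem:short} at
$x=n/2$ gives $k'=o(n)$. By theorem \ref{thm:limit},
$X_n^{(k')}/X_n^{(k)}\sim(k'+1)/(k+1)$, which is a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

The constants $(k+1)/4$ and $1/2$ are the same for all laws satisfying (H), but the
limit $S=\sqrt{v(Y)}\,\mathcal N$ in theorem \ref{thm:limit} is not. Its variance is
$\mu^{-1}\int u^2f(u)^2du$.

\begin{ex}
Take Gamma weights with parameter $\alpha>0$. Before sorting, the request
probabilities then follow the symmetric Dirichlet law. We find
\[
\mathrm{Var}[S]=\frac{\Gamma(2\alpha+1)}{2^{2\alpha+1}\,\alpha\,\Gamma(\alpha)^2}\,.
\]
For $\alpha=1$, the request vector is uniform on the simplex, $q(y)=-\log y$ and
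$v(y)=-y\log y$. The optimal cost is asymptotic to $n/4$, against $n/3$ for
move-to-front \cite{bhp}. Here corollary \ref{coro} has a geometric meaning. For
each $\eps>0$, the request vectors for which some move-forward rule beats
transposition by $\eps$ occupy a vanishing fraction of the simplex.
\end{ex}

\begin{ex}
Take weights uniform on $(0,1)$. Then $q(y)=v(y)=1-y$, so $v(Y)$ has density $2u$ on
$(0,1)$. Hence $\mathrm{Var}[S]=2/3$ and
\[
\EE[e^{i\theta S}]=\frac{8}{\theta^4}
\Bigl(1-\bigl(1+\tfrac{\theta^2}2\bigr)e^{-\theta^2/2}\Bigr).
\]
\end{ex}

\begin{ex}
Take Pareto weights, $f(u)=\alpha u^{-\alpha-1}$ on $(1,\infty)$ with $\alpha>1$.
This is a random version of Zipf's law with exponent $1/\alpha$. Here
$v(y)=\alpha y$, and $Y$ has the Beta law with parameters $(1-1/\alpha,1)$. Thus
$\mathrm{Var}[S]=\alpha(\alpha-1)/(2\alpha-1)$.
\end{ex}

\begin{ex}
Equal weights violate (H), and every rule then has zero excess. So some assumption
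on the spread of the weights is needed in both theorems.
\end{ex}

Our results are asymptotic. They do not say that transposition is exactly optimal
for a given $n$. Theorem \ref{thm:opt} does not cover rules which rearrange the
other files, or which may leave in place a file requested behind the first
position. Theorem \ref{thm:limit} leaves open the range where $k$ is proportional
to $n$, which should join our results to the move-to-front limit of \cite{bhp}.

\begin{conj}
Assume {\rm(H)}. Under move-ahead-$k$ with $k/n\to\theta\in(0,1]$, $S_n/n$ converges
in distribution, and the mean of the limit is strictly increasing in $\theta$.
\end{conj}

\end{document}
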